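\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{^{\top}}
\newcommand{\reg}{\texttt{Regret}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
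\newcommand{\ov}{\overline{v}}
\newcommand{\gm}{\gamma_{\max}}

\begin{document}
\title{Regularized Online Newton's Method:\\ Optimal Variation Thresholds and Global Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online Newton's method has dynamic regret linear in the total variation of the optima, provided that it starts within $2h/(3L)$ of the optimum and that the optimum moves by at most $h/(6L)$ per round. Here $1/h$ bounds the inverse Hessian and $L$ is the Lipschitz constant of the Hessian. We show that regularizing the step triples both limits for minimization and gives regret linear in the squared variation. When the Hessian is Lipschitz only relative to the optimum, the unregularized method can fail, and we find the exact largest variation and initial error that a deterministic single-step method can tolerate in high dimension. For nonconvex losses that satisfy a global secant inequality, we remove both limits and bound the tracking error independently of the condition number.
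\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} online algorithm commits to a decision $\x_t\in\R^n$ before it sees the loss $f_t$ of round $t=0,1,\ldots,T$. In real-time applications there may be time for only one gradient and one Hessian evaluation before the loss changes. We study such single-step methods for twice differentiable, possibly nonconvex losses. The goal is to follow a minimizer, or more generally a stationary point, $\x_t^*$ of $f_t$. Performance is measured by the tracking error $e_t=\|\x_t-\x_t^*\|$ and by the dynamic regret
\[
\reg(T)=\sum_{t=0}^T \big(f_t(\x_t)-f_t(\x_t^*)\big).
\]
Let $v_t=\|\x_{t+1}^*-\x_t^*\|$ and
\[
\ov=\max_{t<T}v_t,\qquad V_T=\sum_{t<T}v_t,\qquad S_T=\sum_{t<T}v_t^2 .
\]

Lesage-Landry, Taylor and Shames~\cite{lts} introduced the online Newton's method (\texttt{ONM}), which takes one Newton step per round. Their Theorem~1 gives $O(V_T+1)$ regret when
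\begin{equation}
e_0\le\gamma\le\frac{2h}{3L},\qquad \ov\le\Big(1-\frac{3L\gamma}{2h}\Big)\gamma. \label{eq:old}
\end{equation}
In particular, $\ov\le h/(6L)$. They suggest tighter bounds and weaker requirements as future work. We ask how much of~\eqref{eq:old} is due to the Newton step and how much is unavoidable.

We propose the regularized online Newton's method (\texttt{RONM}), which uses the same information as \texttt{ONM}. Theorem~\ref{th:main} bounds its regret by $O(\min\{V_T,S_T\}+1)$ under conditions strictly weaker than~\eqref{eq:old}. For minimizers with a locally Lipschitz Hessian, $3L$ is replaced by $L$ in~\eqref{eq:old}. Under a global secant inequality, any initial point and any $\ov<h/L$ are allowed. For the latter class, Theorem~\ref{th:global} gives an adaptive version that needs no bound on $e_0$ or $\ov$. Theorem~\ref{th:lower} is a lower bound for all deterministic single-step methods. It matches our thresholds exactly under the hypotheses stated in~\cite{lts}, and within a factor $1.28$ for minimizers with a Lipschitz Hessian. Table~\ref{tab} collects the results.

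\begin{table}[t]
\caption{Limits on $e_0$ and on $\ov$, each optimized separately, in units of $h/L$. Starred values are optimal.}
\label{tab}
\centering
\begin{tabular}{llcc}
\hline
Setting & Result & $e_0$ & $\ov$\\
\hline
Stationary point, Lipschitz & \cite{lts} & $2/3$ & $1/6$\\
Strongly convex and smooth & \cite{cs} & $1$ & $1/2$\\
\hline
Stationary point, centered ($\cS$) & Thm.~\ref{th:main} & $0.894^\star$ & $0.172^\star$\\
Minimizer, centered ($\cM$) & Thm.~\ref{th:main} & $2^\star$ & $0.185^\star$\\
Minimizer, Lipschitz ($\cL_L$) & Thm.~\ref{th:main} & $2$ & $1/2$\\
Secant inequality ($\cL_0$) & Thm.~\ref{th:main} & none & $1$\\
Same, paying for large jumps & Thm.~\ref{th:global} & none & none\\
\hline
\end{tabular}
\end{table}

\emph{Related work.} For strongly convex and smooth losses, online gradient descent has $O(V_T+1)$ regret~\cite{mok}. Reference~\cite{zhang} introduced $S_T$, proved an $\Omega(S_T)$ lower bound, and attained it with several gradient or damped Newton steps per round. The closest work after~\cite{lts} is that of Chang and Shahrampour~\cite{cs}, who obtain $O(S_T+1)$ for strongly convex losses with globally Lipschitz gradients. Their optimistic Newton method, which does better when given accurate predictions, requires $e_0\le h/L$ and $\ov\le h/(2L)$. Their regularized method is global, but its shift and constants grow with the condition number. The order $S_T$ is thus known for convex losses. Our contribution is the range of problems on which one step attains it, and the optimality of that range.

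For a fixed function, $2h/(3L)$ is the sharp convergence radius of Newton's method~\cite{tw}. Trust-region, Levenberg--Marquardt and shifted Newton steps are classical~\cite{nw}. Cubic~\cite{np} and gradient~\cite{mis,dn} regularization give global rates by decreasing the function value, but such progress does not carry over from $f_t$ to $f_{t+1}$. We need the \emph{distance} to the optimum to decrease. The Newton proximal extragradient method~\cite{ms} achieves this for monotone problems with a second gradient evaluation. We use the same three-point identity, and avoid the second evaluation through the choice of regularization. Our adaptive rule accumulates squared steps, in the spirit of AdaGrad~\cite{ada}. Our lower bound uses a resisting oracle~\cite{ny}; see~\cite{ass} for second-order lower bounds with a fixed function.

\section{Preliminaries}
We define the classes of losses and then show that one regularized step contracts the distance to the optimum.

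\subsection{Background}
Norms are Euclidean or spectral. Fix $h,L>0$ and $\beta\in(0,\infty]$. Consider a twice differentiable $f:\R^n\to\R$ and a point $\z$ with $\nabla f(\z)=\mathbf 0$. Let $\A=\nabla^2f(\z)$ and $B=\{\y:\|\y-\z\|\le\beta\}$.

\begin{definition}[Classes of losses]
The pair $(f,\z)$ belongs to:
\begin{enumerate}
\item $\cS$, if $\|\A^{-1}\|\le1/h$ and
\begin{equation}
\|\nabla^2f(\y)-\A\|\le L\|\y-\z\|\quad\text{on }B; \label{eq:center}
\end{equation}
\item $\cM$, if $\A\succeq h\I$ and~\eqref{eq:center} holds;
\item $\cL_K$, for $K\in[0,L]$, if $\nabla^2f$ is $L$-Lipschitz on $B$ and, on $B$,
\begin{equation}
\nabla f(\y)\Tr(\y-\z)\ge h\|\y-\z\|^2-\frac K2\|\y-\z\|^3. \label{eq:secant}
\end{equation}
\end{enumerate}
\end{definition}

The class $\cS$ is given by Assumptions~1 and~2 of~\cite[Theorem~1]{lts}, and $\cM$ is the case in which $\z$ is a minimizer. Letting $\y\to\z$ in~\eqref{eq:secant} shows that $\cL_K\subset\cM\subset\cS$. The centered condition~\eqref{eq:center} implies
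\begin{equation}
\|\nabla f(\y)-\A(\y-\z)\|\le\frac L2\|\y-\z\|^2\quad\text{on }B. \label{eq:taylor}
\end{equation}
Hence, every pair in $\cM$ whose Hessian is $L$-Lipschitz on $B$ lies in $\cL_L$. For $K=0$, \eqref{eq:secant} is the restricted secant inequality~\cite{zy}. It holds for all strongly convex functions and for some nonconvex ones.

For $\cS$, $\cM$ and $\cL_K$, respectively, let
\[
\gm=\frac{2h}{\sqrt5L},\qquad \frac{2h}{L},\qquad \frac{2h}{K},
\]
where $\gm=\infty$ if $K=0$. For $0<\gamma<\gm$, define the \emph{contraction factor} $q=q(\gamma)\in(0,1)$ by
\begin{align}
\sigma q&=L\gamma\big(\sqrt{1-q^2}+\tfrac12\big) &&\text{for }\cS,\cM, \label{eq:q1}\\
(L-K)\gamma q^2+2hq&=L\gamma &&\text{for }\cL_K. \label{eq:q2}
\end{align}
Here $\sigma=\sqrt{h^2-L^2\gamma^2}$ for $\cS$ and $\sigma=h$ for $\cM$. In each equation, the left side minus the right side increases with $q$, is negative at $0$, and is positive at $1$. The root is therefore unique. We set $q(\gamma)=1$ for $\gamma\ge\gm$.

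The \emph{variation threshold} is $v^\star=\sup_{\gamma>0}(1-q(\gamma))\gamma$. Solving~\eqref{eq:q1} and~\eqref{eq:q2} for $\gamma$ gives
\begin{align*}
v^\star_{\cS}&=\frac hL\max_{0<q<1}\frac{q(1-q)}{(5/4+\sqrt{1-q^2})^{1/2}}\approx0.1721\,\frac hL,\\
v^\star_{\cM}&=\frac hL\max_{0<q<1}\frac{q(1-q)}{1/2+\sqrt{1-q^2}}\approx0.1855\,\frac hL,\\
v^\star_{\cL_K}&=\sup_{0<q<1}\frac{2h}{2L+L\frac{1-q}{q}+K\frac{q}{1-q}}=\frac{h}{L+\sqrt{KL}}.
\end{align*}

\subsection{Regularized Newton update}
\begin{definition}[Regularized Newton update]\label{def:update}
Let $\g=\nabla f(\x)$, $\HH=\nabla^2f(\x)$, $q=q(\gamma)$ and $\Delta=\gamma\sqrt{1-q^2}$. The update is $\x^+=\x-\p$, where:
\begin{enumerate}
\item for $\cS$, $\p$ minimizes $\|\g-\HH\p\|^2$ over $\|\p\|\le\Delta$;
\item for $\cM$, $\p$ minimizes $\frac12\p\Tr\HH\p-\g\Tr\p$ over $\|\p\|\le\Delta$;
\item for $\cL_K$, $\p=(\HH+Lq\gamma\I)^{-1}\g$.
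\end{enumerate}
\end{definition}

For a single step we write $\dd=\x-\z$, $\w=\x^+-\z$, and
\[
r=\|\dd\|,\qquad s=\|\p\|,\qquad \rho=\|\w\|.
\]
Since $\dd=\p+\w$, we have the three-point identity
\begin{equation}
r^2=s^2+\rho^2+2\p\Tr\w. \label{eq:three}
\end{equation}

\begin{lemma}[Contraction in $\cS$ and $\cM$]\label{lem:center}
Let $(f,\z)$ belong to $\cS$ or $\cM$, and let $r\le\gamma\le\beta$ and $\gamma<\gm$. Then, the corresponding update satisfies $\rho\le qr$.
\end{lemma}

\begin{proof}
Assume $\w\ne\mathbf0$ and let $\m=\g-\HH\p$. By the optimality conditions, there is $\mu\ge0$ with $\mu(\Delta-s)=0$ such that $\HH\m=\mu\p$ for $\cS$, and $\m=\mu\p$ for $\cM$.

Suppose first that $\mu\p\Tr\w>0$. Then $s=\Delta$, and~\eqref{eq:three} gives $\rho^2\le r^2-(1-q^2)\gamma^2\le q^2r^2$.

Suppose now that $\mu\p\Tr\w\le0$. We claim that some unit vector $\uu$ satisfies
\begin{equation}
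\uu\Tr\m\le0,\qquad \uu\Tr\A\w\ge\sigma\rho. \label{eq:test}
\end{equation}
For $\cM$, take $\uu=\w/\rho$. For $\cS$, the matrix $\HH$ is invertible because $\|\HH-\A\|\le L\gamma<h$, and we take $\uu=\HH\w/\|\HH\w\|$. Then $\uu\Tr\m=\mu\p\Tr\w/\|\HH\w\|\le0$, and
\begin{align*}
2(\HH\w)\Tr\A\w&=\|\HH\w\|^2+\|\A\w\|^2-\|(\HH-\A)\w\|^2\\
&\ge\|\HH\w\|^2+\sigma^2\rho^2\ge2\sigma\rho\|\HH\w\|.
\end{align*}
This proves~\eqref{eq:test}. Next, write
\[
\A\w=\m+(\HH-\A)\p-(\g-\A\dd).
\]
Multiplying by $\uu\Tr$ and using~\eqref{eq:center}, \eqref{eq:taylor} and~\eqref{eq:q1}, we obtain
\[
\sigma\rho\le Lrs+\frac L2r^2\le Lr\Big(\Delta+\frac\gamma2\Big)=\sigma qr. \qedhere
\]
\end{proof}

For $\cL_K$ we use the following inequality. Its last term shows that a shift of size $L\rho$ absorbs the error of the quadratic model, however large the Hessian is.

\begin{lemma}[Shifted step]\label{lem:key}
Let $(f,\z)\in\cL_K$. If $(\HH+\lambda\I)\p=\g$ and $\x,\x^+\in B$, then
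\begin{equation}
\lambda(r^2-\rho^2)\ge(2h-K\rho)\rho^2+(\lambda-L\rho)s^2. \label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Since $\g-\HH\p=\lambda\p$, Lipschitz continuity of the Hessian gives $\|\nabla f(\x^+)-\lambda\p\|\le Ls^2/2$. Applying~\eqref{eq:secant} at $\x^+$ yields
\[
2\lambda\p\Tr\w\ge2h\rho^2-K\rho^3-Ls^2\rho.
\]
Substituting~\eqref{eq:three} gives the claim.
\end{proof}

\begin{lemma}[Contraction in $\cL_K$]\label{lem:shift}
Let $(f,\z)\in\cL_K$, $r\le\gamma\le\beta$ and $\gamma<\gm$. Then, the update is well defined and $\rho\le qr$.
\end{lemma}

\begin{proof}
Let $\lambda=Lq\gamma$. By~\eqref{eq:q2},
\[
(\lambda+h)^2=L^2\gamma^2+KLq^2\gamma^2+h^2>L^2\gamma^2.
\]
As $\HH\succeq(h-L\gamma)\I$, we get $\HH+\mu\I\succ0$ for all $\mu\ge\lambda$. In particular, the update is well defined and continuous in $\x$, so it suffices to treat $r<\gamma$.

Let $\rho(\mu)=\|\dd-(\HH+\mu\I)^{-1}\g\|$. We claim that
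\begin{equation}
\rho(\mu)<\min\{\gamma,\mu/L\}\quad\text{for all }\mu\ge\lambda. \label{eq:barrier}
\end{equation}
This holds for large $\mu$, because $\rho(\mu)\to r$. If it fails somewhere, then by continuity the two sides are equal at some $\mu\ge\lambda$. Let $\rho'$ be their common value. Lemma~\ref{lem:key} applies with the shift $\mu\ge L\rho'$ and gives
\[
\mu(r^2-\rho'^2)\ge(2h-K\rho')\rho'^2>0.
\]
Thus $\rho'<r<\gamma$, which forces $\rho'=\mu/L\ge q\gamma$. Substituting $\mu=L\rho'$ and using~\eqref{eq:q2}, we find
\[
Lr^2\ge(L-K)\rho'^2+2h\rho'\ge L\gamma^2.
\]
This contradiction proves~\eqref{eq:barrier}.

In particular $\rho=\rho(\lambda)<q\gamma$. By~\eqref{eq:key} and~\eqref{eq:q2},
\[
Lq\gamma\,r^2\ge(\lambda+2h-Kq\gamma)\rho^2=\frac{L\gamma}{q}\rho^2. \qedhere
\]
\end{proof}

\section{Regularized Online Newton's Method}
\texttt{RONM} is stated in Algorithm~\ref{alg}. We first bound its regret for a fixed radius $\gamma$, and then remove this parameter for the class $\cL_0$.

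\begin{algorithm}[h]
\caption{Regularized Online Newton's Method (\texttt{RONM})}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE The class of losses, a radius $\gamma$, and $\x_0$.
\FOR{$t=0,1,\ldots,T$}
\STATE Play $\x_t$ and receive $\nabla f_t(\x_t)$ and $\nabla^2f_t(\x_t)$.
\STATE Compute $\p_t$ by Definition~\ref{def:update} and set $\x_{t+1}=\x_t-\p_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound for \texttt{RONM}]\label{th:main}
Fix one of the classes $\cS$, $\cM$, $\cL_K$. Let $0<\gamma<\gm$, $\gamma\le\beta$ and $q=q(\gamma)$. Suppose that
\begin{enumerate}
\item $(f_t,\x_t^*)$ belongs to the class for all $t$;
\item $e_0\le\gamma$;
\item $\ov\le(1-q)\gamma$;
\item $|f_t(\x)-f_t(\x_t^*)|\le\ell\|\x-\x_t^*\|$ whenever $\|\x-\x_t^*\|\le\gamma$.
\end{enumerate}
Then, $e_t\le\gamma$ for all $t$ and, with $\Lambda=\ell/\gamma+L\gamma/3$,
\[
\reg(T)\le\min\left\{\frac{\ell\,(V_T+e_0)}{1-q},\ \frac{\Lambda\,(S_T+e_0^2)}{(1-q)^2}\right\}.
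\]
\end{theorem}

\begin{proof}
If $e_t\le\gamma$, then Lemma~\ref{lem:center} or~\ref{lem:shift} gives
\begin{equation}
e_{t+1}\le qe_t+v_t\le\gamma. \label{eq:rec}
\end{equation}
By induction this holds for all $t<T$. Convexity of the square also gives $e_{t+1}^2\le qe_t^2+v_t^2/(1-q)$. Summing both inequalities as in~\cite{mok,zhang}, we obtain
\begin{equation}
\sum_{t=0}^Te_t\le\frac{V_T+e_0}{1-q},\qquad \sum_{t=0}^Te_t^2\le\frac{S_T+e_0^2}{(1-q)^2}. \label{eq:sums}
\end{equation}
The first regret bound follows from Assumption~4.

For the second, let $\A_t=\nabla^2f_t(\x_t^*)$. Integrating~\eqref{eq:taylor} shows that, for $\|\bxi\|\le\gamma$,
\[
\big|f_t(\x_t^*+\bxi)-f_t(\x_t^*)-\tfrac12\bxi\Tr\A_t\bxi\big|\le\tfrac L6\|\bxi\|^3.
\]
Taking for $\bxi$ a dominant eigenvector of length $\gamma$ gives $\frac12\|\A_t\|\le\ell/\gamma+L\gamma/6$. Hence,
\begin{equation}
|f_t(\x_t)-f_t(\x_t^*)|\le\Lambda e_t^2, \label{eq:quad}
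\end{equation}
and~\eqref{eq:sums} completes the proof.
\end{proof}

Theorem~\ref{th:main} improves on~\cite[Theorem~1]{lts} in each class.

\emph{Class $\cS$.} Let $u=L\gamma/h\le2/3$. Then $q<3u/2$. Indeed, at $q=3u/2$ the left side of~\eqref{eq:q1} exceeds the right side, because
\[
\Big(\sqrt{1-\tfrac94u^2}+\tfrac12\Big)^2<\tfrac94(1-u^2).
\]
Thus, under the hypotheses of~\cite{lts} and for every radius allowed there, \texttt{RONM} tolerates a larger variation and has a smaller coefficient of $V_T$.

\emph{Class $\cL_L$.} Here $q=L\gamma/(2h)$, and the conditions become $\gamma<2h/L$ and $\ov\le\gamma-L\gamma^2/(2h)$. For $\gamma=h/L$, the update is
\begin{equation}
\x_{t+1}=\x_t-\big(\nabla^2f_t(\x_t)+\tfrac h2\I\big)^{-1}\nabla f_t(\x_t). \label{eq:simple}
\end{equation}
It tolerates $\ov\le h/(2L)$ and has regret at most $2\ell(V_T+e_0)$. By comparison, even the sharp estimate $\rho\le Lr^2/(2h-2Lr)$ for the Newton step yields only $\ov\le(2-\sqrt3)h/L$.

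\emph{Class $\cL_0$ with $\beta=\infty$.} Here $(1-q)\gamma\to h/L$ as $\gamma\to\infty$. For any $\x_0$ and any $\ov<h/L$, a large enough $\gamma$ gives $O(\min\{V_T,S_T\}+1)$ regret.

\begin{remark}[Saddle points]
A Lipschitz Hessian also helps in $\cS$. Rescale so that $h=L=1$, assume that $\nabla^2f$ is $1$-Lipschitz on $B$ with $\beta\ge3/5$, and use the update for $\cS$ with $\gamma=3/5$ and $\Delta^2=\gamma^2-(9/40)^2$. The first case in the proof of Lemma~\ref{lem:center} gives $\rho\le3r/8$. In the second case, $\|\HH\w\|=\uu\Tr(\m-\g+\HH\dd)\le r^2/2$ and $\|\HH^{-1}\|\le5/2$, so $\rho\le3r/4$ and $\x^+\in B$. Then $\|\A\w-\m\|\le(s^2+\rho^2)/2$, and~\eqref{eq:test} gives $\frac85\rho\le\Delta^2+\rho^2$. The roots of this quadratic are $9/40$ and $11/8$, so $\rho\le9/40=\gamma-3/8$. The bounds of Theorem~\ref{th:main} therefore hold with $q=3/4$ whenever $\ov\le3h/(8L)$.
\end{remark}

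We now remove Assumptions~2 and~3 for $\cL_0$. Lemma~\ref{lem:key} calls for a shift proportional to the distance to the optimum, which is unknown. We replace this distance with a fading memory $\omega_t$ of past step lengths.

\begin{definition}[Adaptive update]
Let $\omega_0=0$. At round $t$, let $\p_t$ minimize the coercive function
\[
\tfrac12\p\Tr\nabla^2f_t(\x_t)\p-\nabla f_t(\x_t)\Tr\p+L\big(\omega_t^2+\|\p\|^2\big)^{3/2}.
\]
Set $\x_{t+1}=\x_t-\p_t$, $\bar\omega_t=(\omega_t^2+\|\p_t\|^2)^{1/2}$, and
\[
\omega_{t+1}=\bar\omega_t-\tfrac12\min\{h/L,\bar\omega_t\}.
\]
\end{definition}

This is a shifted step with $\lambda=3L\bar\omega_t$. The shift may be too small to decrease the distance, so we use the potential
\[
\Phi(r,\omega)=\sqrt{r^2+\omega^2}-\omega/2.
\]
It is $1$-Lipschitz in $r$, and $\Phi(r,\omega)\ge\frac{\sqrt3}{2}r$ by the Cauchy--Schwarz inequality.

\begin{lemma}[Decrease of the potential]\label{lem:pot}
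Let $(f_t,\x_t^*)\in\cL_0$ with $\beta=\infty$, and let $\Phi_t=\Phi(e_t,\omega_t)$. The adaptive update satisfies
\[
\Phi_{t+1}\le\Phi_t-\tfrac1{21}\min\{h/L,\Phi_t\}+v_t.
\]
\end{lemma}

\begin{proof}
Rescale so that $h=L=1$ and write $\omega=\omega_t$, $\bar\omega=\bar\omega_t$. Let $\Phi'=\Phi(\rho,\omega_{t+1})$, so that $\Phi_{t+1}\le\Phi'+v_t$. If $\bar\omega=0$, then $\g=\mathbf0$, so $r=\rho=0$ by~\eqref{eq:secant} and the claim holds. Otherwise, define
\[
N=\sqrt{\rho^2+\bar\omega^2},\quad D=\bar\omega-\omega,\quad G=\min\Big\{N,\frac{2\rho^2}{9\bar\omega N}\Big\}.
\]
We have $s^2=\bar\omega^2-\omega^2\le2\bar\omega D$ and $\rho,D,G\in[0,N]$. Inequality~\eqref{eq:key} with $K=0$ and $\lambda=3\bar\omega$ gives
\begin{align*}
r^2+\omega^2&\ge N^2+\frac{2\rho^2-\rho s^2}{3\bar\omega}\ge N^2-\frac23ND+3GN\\
&\ge N^2-ND+\frac{D^2}4+2GN+G^2\\
&\ge(N-D/2+G)^2.
\end{align*}
Taking square roots yields $\Phi_t\ge\Phi(\rho,\bar\omega)+G$.

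Let $b=\bar\omega/N$ and $\delta=\frac12\min\{1,\bar\omega\}$. Then
\[
N-\sqrt{\rho^2+(\bar\omega-\delta)^2}\ge\frac{\delta(2\bar\omega-\delta)}{2N}\ge\frac34\delta b.
\]
Consequently,
\[
\Phi_t-\Phi'\ge\Gamma:=G+\delta\Big(\frac{3b}4-\frac12\Big),
\]
where $G=\min\{N,2(1-b^2)/(9b)\}$.

We claim that $\Gamma\ge\frac1{20}\min\{1,N\}$. If $b\ge5/6$, then $\Gamma\ge\delta/8\ge\frac5{96}\min\{1,N\}$. If $G=N$, then $\Gamma\ge N-\delta/2\ge3N/4$. In the remaining case, $b<5/6$ and $G=2(1-b^2)/(9b)$. Since $\Gamma$ is affine in $\delta\in[0,1/2]$, it suffices to check the endpoints. At $\delta=0$ the value is $G\ge11/135$. At $\delta=1/2$ it is
\[
\frac2{9b}+\frac{11b}{72}-\frac14\ge\frac{\sqrt{11}}9-\frac14.
\]
Both exceed $1/20$, which proves the claim.

Since $\Phi'\le N$, we get $\Phi_t\ge\Phi'+\frac1{20}\min\{1,\Phi'\}$. Thus $\Phi'\le\Phi_t-\frac1{20}$ or $\Phi'\le\frac{20}{21}\Phi_t$, and the lemma follows.
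\end{proof}

Let $\nu=h/(42L)$ and $(a)_+=\max\{a,0\}$. Define the \emph{excess variation}
\[
X_T=(e_0-\nu)_++\sum_{t<T}(v_t-\nu)_+.
\]

\begin{theorem}[Global regret bound]\label{th:global}
Suppose that $(f_t,\x_t^*)\in\cL_0$ with $\beta=\infty$ for all $t$. For any $\x_0$ and any sequence of optima, the adaptive update satisfies $e_t\le h/L+2X_T$ and
\begin{align*}
\sum_{t=0}^Te_t&\le E_1:=25\Big(V_T+e_0+\frac{2L}hX_T^2\Big),\\
\sum_{t=0}^Te_t^2&\le E_2:=2400\Big(S_T+e_0^2+\frac LhX_T^3\Big).
\end{align*}
If $\ell$ and $\Lambda$ are as in Theorem~\ref{th:main} for $\gamma=h/L+2X_T$, then $\reg(T)\le\min\{\ell E_1,\Lambda E_2\}$.
\end{theorem}

\begin{proof}
Let $h=L=1$ and $X=X_T$. Set $U_0=\min\{e_0,\nu\}$, $Q_0=(e_0-\nu)_+$, and
\begin{align*}
U_{t+1}&=\tfrac{20}{21}U_t+\min\{v_t,\nu\},\\
Q_{t+1}&=Q_t-\tfrac1{21}\min\{\tfrac12,Q_t\}+(v_t-\nu)_+.
\end{align*}
Then $0\le U_t\le1/2$ and $0\le Q_t\le X$, so
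\[
\min\{1,U_t+Q_t\}\ge U_t+\min\{\tfrac12,Q_t\}.
\]
The map $a\mapsto a-\frac1{21}\min\{1,a\}$ is increasing and $\Phi_0=e_0$. Lemma~\ref{lem:pot} and induction therefore give $\Phi_t\le U_t+Q_t$. Hence,
\[
e_t\le\tfrac2{\sqrt3}(U_t+Q_t)\le1+2X.
\]

Summing the recursions, with $v_T$ set to $0$, gives $\sum_tU_t\le21(V_T+e_0-X)$ and $\sum_t\min\{\frac12,Q_t\}\le21X$. Since $Q_t\le\max\{1,2X\}\min\{\frac12,Q_t\}$, we have
\[
\sum_tQ_t\le21X\max\{1,2X\}\le21X+42X^2.
\]
The bound $E_1$ follows because $42/\sqrt3<25$.

As in~\eqref{eq:sums}, $\sum_tU_t^2\le441(S_T+e_0^2)$. If $X\le1/2$, the recursion for $Q_t$ is linear and $\sum_tQ_t^2$ obeys the same bound. If $X>1/2$, then $\sum_tQ_t^2\le X\sum_tQ_t\le42X^3$. Now $e_t^2\le\frac83(U_t^2+Q_t^2)$ gives $E_2$. The regret bound follows from Assumption~4 and~\eqref{eq:quad}.
\end{proof}

The adaptive method needs only $h$ and $L$. If $\ov\le\nu$, then $X_T\le e_0$ and its regret is $O(\min\{V_T,S_T\}+1)$ from any initial point. Larger jumps are charged through $X_T$, and the method recovers from them without being told when they occur. Neither $E_1$ nor $E_2$ depends on the dimension or on an upper bound for the Hessians. We have not optimized the numerical constants.

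\section{Lower Bounds}
A \emph{single-step method} starts at a given $\x_0$ and chooses $\x_t$ as a deterministic function of the values, gradients and Hessians of $f_i$ at $\x_i$, $i<t$. It may use unlimited memory and computation, and it may know $T$, $e_0$, every $v_t$, and the class.

We take $\beta=\gm$, since a smaller $\beta$ only enlarges the class. Fix $\theta\in(0,1)$ and set $\hat h=h/\theta$ and
\begin{align*}
\hat L&=\theta L &&\text{for }\cS,\cM,\\
(\hat L,\hat K)&=\theta\big(\tfrac{\sqrt3}2L,\tfrac1{\sqrt2}K\big) &&\text{for }\cL_K.
\end{align*}
Let $\hat q$, $\hat\gamma_{\max}$ and $\hat v^\star$ be computed from these parameters. The next lemma shows that one observation can leave a whole sphere of possible optima.

\begin{lemma}[Indistinguishable losses]\label{lem:hard}
Let $R>0$, $\rho=\hat q(R)R$, $s\ge\sqrt{R^2-\rho^2}$, and let $\bb$ be a unit vector. There exist $\g$ and $\HH$ with the following property. For every unit vector $\uu\perp\bb$, some pair $(f,\mathbf0)$ in the class satisfies
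\[
\nabla f(\dd)=\g,\quad\nabla^2f(\dd)=\HH\quad\text{at }\dd=s\bb-\rho\uu.
\]
Except for $\cS$, it also satisfies $f(\bxi)-f(\mathbf0)\ge h\|\bxi\|^2/12$ on $\R^n$. Except for $\cL_0$, $\|\nabla^2f(\mathbf0)\|$ is bounded in terms of $h,L,K,\theta$ alone.
\end{lemma}

The construction is given in the Appendix.

\begin{theorem}[Lower bound]\label{th:lower}
Fix a class and let $n\ge2T+3$. Given $R_0>0$ and numbers $v_t\ge0$, define
\[
R_{t+1}=\hat q(R_t)R_t+v_t.
\]
For every single-step method, there are pairs $(f_t,\x_t^*)$ in the class with $e_0=R_0$, $\|\x_{t+1}^*-\x_t^*\|=v_t$, and $e_t\ge R_t$ for all $t\le T$. For $\cM$ and $\cL_K$, each $\x_t^*$ is the global minimizer of $f_t$ and
\[
\reg(T)\ge\frac h{12}\sum_{t=0}^TR_t^2.
\]
\end{theorem}

\begin{proof}
We answer the queries of the method while maintaining a center $\cc_t$, a subspace $\mathcal U_t$ of dimension at least $n-2t$, and the sphere
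\[
\Sigma_t=\{\cc_t+R_t\uu:\uu\in\mathcal U_t,\ \|\uu\|=1\}.
\]
The invariant is that every point of $\Sigma_t$ is the last term of a sequence $\x_0^*,\ldots,\x_t^*$ with $e_0=R_0$ and the prescribed step lengths, such that for all $i<t$ we have $e_i\ge R_i$ and some pair $(f_i,\x_i^*)$ in the class agrees with the answer of round $i$. It holds for $\cc_0=\x_0$ and $\mathcal U_0=\R^n$.

At round $t$, the previous answers determine $\x_t$. Let $\rho=\hat q(R_t)R_t$ and choose a unit vector $\mathbf a\in\mathcal U_t$ orthogonal to $\x_t-\cc_t$. Set
\begin{align*}
\cc_{t+1}&=\cc_t+\sqrt{R_t^2-\rho^2}\,\mathbf a,\\
\mathcal U_{t+1}&=\mathcal U_t\cap\{\mathbf a,\x_t-\cc_t\}^\perp.
\end{align*}
Write $\x_t-\cc_{t+1}=s\bb$ with $s\ge0$ and $\|\bb\|=1$, taking $\bb=\mathbf a$ if $s=0$. Then $s\ge\sqrt{R_t^2-\rho^2}$ and $\bb\perp\mathcal U_{t+1}$. We answer with the value $0$ and the gradient and Hessian of Lemma~\ref{lem:hard}.

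For a unit vector $\uu\in\mathcal U_{t+1}$, the point $\z=\cc_{t+1}+\rho\uu$ lies in $\Sigma_t$, and $\x_t-\z=s\bb-\rho\uu=\dd$ has norm at least $R_t$. With $f$ from Lemma~\ref{lem:hard}, the loss $f_t(\y)=f(\y-\z)-f(\dd)$ agrees with our answer. Finally, the point $\cc_{t+1}+R_{t+1}\uu$ of $\Sigma_{t+1}$ is at distance $v_t$ from $\z$. The invariant is preserved.

Since $\dim\mathcal U_{T+1}\ge1$, the sphere $\Sigma_{T+1}$, defined with $v_T=0$, is nonempty. Any of its points gives the required sequence. The regret bound follows from the growth estimate in Lemma~\ref{lem:hard}.
\end{proof}

\begin{corollary}[Exact thresholds]\label{cor:exact}
Consider $\cS$ or $\cM$, and fix $\ov>v^\star$ and $e_0>0$. For every $T$ and every single-step method in dimension $n\ge2T+3$, there is an instance with $v_t\le\ov$, $V_T=O(1)$, $\ell=O(1)$ and $\sum_te_t=\Omega(T)$. For $\cM$, it also has $\reg(T)=\Omega(T)$. If $e_0>\gm$, the same holds with $V_T=0$.
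\end{corollary}

\begin{proof}
Choose $\theta$ so that $\hat v^\star=v^\star/\theta^2<\ov$. Set $v_t=\ov$ while $R_t<\hat\gamma_{\max}$, and $v_t=0$ afterwards. In the first phase $R_{t+1}\ge R_t+\ov-\hat v^\star$, so its length is bounded independently of $T$. In the second phase $\hat q(R_t)=1$, so $R_t$ stays constant. The bound on $\|\nabla^2f(\mathbf0)\|$ in Lemma~\ref{lem:hard} and~\eqref{eq:taylor} give $\ell=O(1)$. If $e_0>\gm$, choose $\theta$ so that $\hat\gamma_{\max}=\gm/\theta^2\le e_0$. The first phase is then empty.
\end{proof}

Theorem~\ref{th:main} covers $\ov=v^\star$ for a suitable $\gamma$, and it covers every $e_0<\gm$ for small enough $\ov$. Both limits are therefore exact for $\cS$ and $\cM$.

For $\cL_K$, as $\theta\to1$,
\[
\hat v^\star\to\frac{h}{\frac{\sqrt3}2L+(\frac38)^{1/4}\sqrt{KL}}<1.28\,v^\star.
\]
If $K>0$, the proof of Corollary~\ref{cor:exact} gives linear regret with $V_T=O(1)$ once $\ov\ge1.28\,v^\star$. If $K=0$, a constant variation $v_t=\ov>2h/(\sqrt3L)$ forces $e_t$ to grow linearly, whereas \texttt{RONM} keeps $e_t$ bounded for $\ov<h/L$.

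The excess terms in Theorem~\ref{th:global} are also necessary. Take $K=0$, $v_t=0$ and $\theta=4/5$, so that $\hat v^\star\le2h/L$. Then $R_t\ge e_0/2$ for $t\le Le_0/(4h)$. For $T\ge Le_0/(4h)$, this gives $\sum_te_t\ge LX_T^2/(8h)$ and $\sum_te_t^2\ge LX_T^3/(16h)$.

\section{Examples}
\subsection{Failure of the unregularized step in $\cM$}
The proof of~\cite[Lemma~2]{lts} compares Hessians at two points, neither of which is the optimum. That step is valid for a Lipschitz Hessian, but it does not follow from the stated hypothesis~\eqref{eq:center}. The following example shows that the difference matters.

Let $f:\R\to\R$ be even, with $f(0)=f'(0)=0$ and
\[
f''(x)=\begin{cases}1,&|x|\le1/5,\\ 1-\frac32(|x|-\frac15),&1/5\le|x|\le3/5,\\ 2/5,&|x|\ge3/5.\end{cases}
\]
Then $|f''(x)-f''(0)|\le|x|$. Take $f_t=f$ and $x_0=3/5$. All five hypotheses of~\cite[Theorem~1]{lts} hold with $h=L=\ell=1$, $\beta=0.65$ and $V_T=0$. However, $f'(3/5)=12/25$ and $f''(3/5)=2/5$. Hence, \texttt{ONM} alternates between $3/5$ and $-3/5$, and its regret is linear in $T$. For \texttt{RONM} in the class $\cM$ with $\gamma=3/5$, we have $q<0.72$, and Theorem~\ref{th:main} gives $\reg(T)<2.2$ for all $T$.

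\subsection{Nonconvex losses}
The localization loss $\sum_i(\|\x-\mathbf a_i\|-d_{i,t})^2$ studied in~\cite{lts} has a Lipschitz Hessian on every closed ball that avoids the sensors $\mathbf a_i$. At a nondegenerate minimizer it belongs to $\cL_L$. If $\beta\ge h/L$, the update~\eqref{eq:simple} is guaranteed to follow an optimum that moves three times as fast as~\eqref{eq:old} permits, at the same cost per round.

For a global example, let $\phi(u)=u^2+3\sin^2u$, a nonconvex function used in~\cite{kns}. Since $\sin(u)/u\ge-1/4$, we have $u\phi'(u)\ge u^2/2$. Also, $|\phi'''|\le12$. For arbitrary matrices $\mathbf P_t\succeq0$, the losses
\[
f_t(\x)=(\x-\x_t^*)\Tr\mathbf P_t(\x-\x_t^*)+\sum_{i=1}^n\phi(x_i-x_{t,i}^*)
\]
belong to $\cL_0$ with $h=1/2$, $L=12$ and $\beta=\infty$. Their Hessians can be singular, in which case \texttt{ONM} is undefined. Theorem~\ref{th:global} applies from every initial point, with tracking bounds that do not depend on $\mathbf P_t$.

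\section{Conclusion}
A single, suitably regularized Newton step contracts the distance to the optimum on a much larger region than the plain step does. This gives regret linear in the squared variation under weaker conditions than those of \texttt{ONM}. The conditions are optimal under a centered Lipschitz hypothesis, and they can be dropped under a global secant inequality. The exact threshold for $\cL_K$ remains open within a factor $1.28$. Our lower bounds concern deterministic methods in high dimension, and we do not know how much can be gained by randomization or in a fixed dimension.

\appendix[Proof of Lemma~\ref{lem:hard}]
Let $r=\|\dd\|=\sqrt{s^2+\rho^2}\ge R$ and $s_0=\sqrt{R^2-\rho^2}$.

We use slowly varying cutoffs. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\chi(t)=\chi_0(\epsilon\log(t/t_0))$ and $\chi(0)=1$. Then $\chi=1$ on $[0,t_0]$ and $\chi=0$ beyond $t_0\exp(1/\epsilon)$. For any $\eta>0$, a small $\epsilon$ ensures that, whatever $t_0$ is,
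\begin{equation}
|t^j\chi^{(j)}(t)|\le\eta,\qquad j=1,2,3. \label{eq:cut}
\end{equation}

\paragraph*{Case (i), the classes $\cS$ and $\cM$}
Let $\bar R=\min\{R,\hat\gamma_{\max}\}$ and $c=\hat L\bar R$. Let $\hat\sigma=(\hat h^2-c^2)^{1/2}$ for $\cS$ and $\hat\sigma=\hat h$ for $\cM$. Then
\[
\hat\sigma\rho=cs_0+cR/2.
\]
For $R<\hat\gamma_{\max}$ this is~\eqref{eq:q1}. Otherwise it holds because $\rho=R$, $s_0=0$ and $\hat\sigma=c/2$. It follows that $\hat\sigma\rho-cs\le cR/2\le\hat Lr^2/2$, and that $cs-\hat\sigma\rho\le\hat L(\bar Rs-\bar R^2/2)\le\hat Ls^2/2$. Thus,
\begin{equation}
|cs-\hat\sigma\rho|\le\hat Lr^2/2. \label{eq:res}
\end{equation}

For $\cM$, let
\[
\HH=\hat h\I+\frac{c^2}{\hat h-h}\bb\bb\Tr,\qquad\A=\HH+c(\bb\uu\Tr+\uu\bb\Tr).
\]
Completing a square shows that $\A\succeq h\I$.

For $\cS$, let $\HH=\hat\sigma(\I-2\bb\bb\Tr)$. Let $\A$ have the matrix
$\left(\begin{smallmatrix}-\hat\sigma&c\\ c&\hat\sigma\end{smallmatrix}\right)$
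on the span of $(\bb,\uu)$, and equal $\hat h\I$ on its orthogonal complement. The eigenvalues of $\A$ are $\pm\hat h$, and $0\le\hat h-\hat\sigma\le c$.

In both classes, $\|\HH-\A\|=c\le\hat Lr$, and $\|\A\|$ is bounded because $c\le2\hat h$. Moreover,
\[
\A\dd=\g+(cs-\hat\sigma\rho)\uu,\quad\text{where }\g:=(s\,\bb\Tr\HH\bb-c\rho)\bb.
\]
Neither $\g$ nor $\HH$ depends on $\uu$, and $\|\g-\A\dd\|\le\hat Lr^2/2$ by~\eqref{eq:res}.

We now realize these data by a function. Identify the span of $(\bb,\uu)$ with $\mathbb C$, and let $\pi$ be the orthogonal projection onto it. For $\kappa\in\mathbb C$, the cubic $P(\bxi)=\operatorname{Re}(\kappa\,\pi(\bxi)^3)/6$ has gradient $\overline{\kappa\,\pi(\bxi)^2}/2$, and its Hessian has norm $|\kappa||\pi(\bxi)|$. We can thus choose $|\kappa|\le\hat L$ so that $\nabla P(\dd)=\g-\A\dd$. With $\mathbf E=\HH-\A-\nabla^2P(\dd)$, define
\begin{align*}
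f(\bxi)={}&\tfrac12\bxi\Tr\A\bxi+P(\bxi)\\
&+\tfrac12\chi(\|\bxi-\dd\|)(\bxi-\dd)\Tr\mathbf E(\bxi-\dd),
\end{align*}
where $\chi$ satisfies~\eqref{eq:cut} and vanishes beyond $\eta<r$. The gradient and Hessian of $f$ are $(\mathbf0,\A)$ at $\mathbf0$ and $(\g,\HH)$ at $\dd$. Condition~\eqref{eq:center} is immediate for $\|\bxi-\dd\|>\eta$. For $\|\bxi-\dd\|\le\eta$, the product rule and~\eqref{eq:cut} give
\[
\nabla^2f(\bxi)-\A=(1-\chi)\nabla^2P(\dd)+\chi(\HH-\A)+O(\eta).
\]
For small $\eta$, its norm is at most $\hat Lr+O(\eta)\le L(r-\eta)\le L\|\bxi\|$.

\paragraph*{Case (ii), the class $\cL_K$}
We choose $\alpha\in[0,\hat K]$ and $k\in[0,\hat L]$ with
\begin{equation}
ks^2=2\hat h\rho-\alpha\rho^2. \label{eq:k}
\end{equation}
If $R<\hat\gamma_{\max}$, take $\alpha=\hat K$ and $k=\hat Ls_0^2/s^2$, so that~\eqref{eq:k} follows from~\eqref{eq:q2}. Otherwise, take $\alpha=2\hat h/\rho$ and $k=0$.

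Write $\bxi=a\bb+\tau\uu+\bze$ with $\bze\perp\bb,\uu$. For a number $M$ chosen below, define
\begin{align*}
C(\bxi)&=\tfrac\alpha6\big(\tau^3+3\tau\|\bze\|^2\big)-\tfrac k2\tau a^2,\\
f(\bxi)&=\tfrac{\hat h}2\|\bxi\|^2+\tfrac M2a^2+ks\,a\tau+C(\bxi).
\end{align*}
At $\dd$ we have $(a,\tau,\bze)=(s,-\rho,\mathbf0)$. Differentiating and using~\eqref{eq:k}, we find
\begin{align*}
\nabla f(\dd)&=(\hat h+M)s\,\bb,\\
\nabla^2f(\dd)&=(\hat h-\alpha\rho)\I+(M+k\rho+\alpha\rho)\bb\bb\Tr.
\end{align*}
These do not depend on $\uu$.

For unit $\bxi$ with $\tau\ge0$, we have $0\le\tau^3+3\tau\|\bze\|^2\le3\tau-2\tau^3\le\sqrt2$ and $0\le3\tau a^2\le2/\sqrt3$. Since $C$ is odd, on the unit sphere
\[
|6C|\le\max\{\sqrt2\alpha,\,2k/\sqrt3\}\le\theta L.
\]
The norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments~\cite{banach}. Hence, $\nabla^2f$ is $\theta L$-Lipschitz.

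If $K>0$, let $M=(ks)^2/(\hat h-h)+2k\beta$. For $\|\bxi\|\le\beta$, we have $3C\ge-\frac K2\|\bxi\|^3-2k\beta a^2$. Completing a square gives
\begin{align*}
\bxi\Tr\nabla f(\bxi)&=\hat h\|\bxi\|^2+Ma^2+2ks\,a\tau+3C(\bxi)\\
&\ge h\|\bxi\|^2-\tfrac K2\|\bxi\|^3,
\end{align*}
which is~\eqref{eq:secant}. By~\eqref{eq:k} and the choice of $\alpha$ and $k$, $(ks)^2\le\hat L\hat h^2/\hat K$. Hence, $\|\nabla^2f(\mathbf0)\|$ is bounded.

If $K=0$, then $\alpha=0$ and $\beta=\infty$. Replace $C$ with $\chi(\|\bxi\|)C$, where $t_0=2r$ and $\chi$ vanishes beyond some $\beta'$. This does not affect the formulas at $\dd$. By~\eqref{eq:cut} and the homogeneity of $C$, the third derivative has norm at most $\theta L+O(\eta)\le L$ for small $\eta\le1$. Also,
\[
\bxi\Tr\nabla(\chi C)=(3\chi+\|\bxi\|\chi')C\ge-2k\beta'a^2.
\]
With $M=(ks)^2/(\hat h-h)+2k\beta'$, inequality~\eqref{eq:secant} holds on $\R^n$. Integrating it gives $f(\bxi)\ge h\|\bxi\|^2/2$.

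\paragraph*{Global growth}
It remains to prove the growth estimate for $\cM$ and for $\cL_K$ with $K>0$. Integrating~\eqref{eq:taylor} or~\eqref{eq:secant} gives $f(\bxi)\ge h\|\bxi\|^2/6$ for $\|\bxi\|\le\beta=\gm$. The continuous function
\[
t\mapsto\max_{\|\bxi\|=t}\big(ht^2/12-f(\bxi)\big)_+
\]
therefore vanishes on a neighborhood of $[0,\beta]$. Choose a smooth majorant $W$ of this function that also vanishes on a neighborhood of $[0,\beta]$ and is constant near $r$. Adding $W(\|\bxi\|)$ to $f$ gives the growth estimate on $\R^n$. It changes neither $f$ on $B$ nor the derivatives of $f$ at $\dd$. \hfill$\blacksquare$

\end{document}
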